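\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sparse MCMC methods with nearly optimal Ricci curvature]
{Sparse Markov chain Monte Carlo methods with nearly optimal Ricci curvature for $\alpha$-divergences, $1<\alpha<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Lu proposed to design a sparse reversible Markov chain with a given stationary distribution and the largest Ricci curvature, defined by the Hessian of a divergence in a discrete transport metric. We solve this problem up to an additive error $\eps\le 1/2$ for the $\alpha$-divergences with $1<\alpha<2$. Every positive distribution on $n$ states has a reversible chain with jump rates at most one, at most $\eps^{-C(\alpha)}n$ edges, and curvature at least $\alpha/2-\eps$. No chain with such rates, however dense, exceeds $\alpha/2+o(1)$ as $n\to\infty$, and a power of $1/\eps$ is necessary. In particular, there are weighted expanders of bounded degree for which this curvature is uniformly positive. For $0\le\alpha\le1$, which includes the Kullback--Leibler divergence, chains for the uniform distribution with $n^{1+o(1)}$ edges have curvature at most $o(1)$.
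\end{abstract}
\maketitle

\section{Introduction}
A Markov chain Monte Carlo (MCMC) method \cite{MRRTT} samples a target distribution by running a Markov chain that leaves it invariant. On a finite state space, a reversible chain is a weighted graph. One would like this graph to have few edges and the chain to converge quickly.

Ricci curvature gives a strong guarantee of fast convergence. The forward equation of a reversible chain is the gradient flow of a divergence in a discrete transport metric \cite{CHLZ,Maas,Mielke}. A positive lower bound on the Hessian of the divergence yields exponential decay, and also contraction of the transport distance between any two solutions \cite{EM12,EM14}. For the Kullback--Leibler (KL) divergence, the best such bound is the entropic Ricci curvature.

Li and Lu \cite{LL} turned this analysis into a design problem: given the target, maximize the curvature over reversible chains with jump rates at most one. Their main examples are the $\alpha$-divergences, $0\le\alpha\le2$, which include the KL divergence ($\alpha=1$) and the $\chi^2$-divergence ($\alpha=2$). The chain they propose lives on the complete graph, and their last section leaves the sparse problem open. {\em How much curvature must be given up if the number of edges is to be linear in the number of states? Does the answer depend on the divergence?}

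We show that the answer changes abruptly at the KL divergence. For $1<\alpha<2$ almost nothing is lost, whatever the target. For $0\le\alpha\le1$ no dimension-free positive bound survives. In the following summary, all targets are positive, and all chains are irreducible and reversible with jump rates at most one.

\begin{theorem}[Informal]
Let $\mathcal K_\alpha(d)$ be the best curvature that can be guaranteed, for every $n$ and every target on $n$ states, by chains with at most $dn$ edges. If $1<\alpha<2$, there is $c=c(\alpha)>0$ such that, for all large $d$,
\begin{equation*}
\frac\alpha2-d^{-c}\le \mathcal K_\alpha(d)\le\frac\alpha2-\frac\alpha4(2d)^{-\frac{\alpha-1}{\alpha}}.
\end{equation*}
Moreover, for each individual target, $dn$ edges suffice to come within $d^{-c}$ of the optimum over all chains. If $0\le\alpha\le1$, then $\mathcal K_\alpha(d)\le0$ for every $d$.
\end{theorem}

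The closest earlier result concerns $\alpha=2$, where the curvature is the spectral gap. Applied to the weights $\pi_i\pi_j$, the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS} gives a gap $1-\eps$ with $O(n/\eps^2)$ edges. For $\alpha<2$ a spectral gap is not enough: even Ramanujan graphs can be negatively curved; see Example \ref{ex:girth}. In fact, Salez \cite{Salez} proved that bounded-degree expanders cannot have nonnegative Ollivier or Bakry--\'Emery curvature. Kamtue, Liu, M\"unch and Peyerimhoff \cite{KLMP} proved the same for entropic curvature. Our chains for the uniform target are weighted expanders with transition probabilities bounded below, so for such chains the obstruction disappears when $1<\alpha<2$. Positive bounds in this range of $\alpha$ were known for particular models, such as Glauber dynamics and the Bernoulli--Laplace model \cite{Pedrotti}, whose degrees grow with the number of states.

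The proof writes the gradient after one step of the chain in terms of local operators applied to the gradient before the step. This follows the intertwining method; see M\"unch, Wirth and Zhang \cite{MWZ}, who use interpolation to pass between different means. We instead interpolate between a weighted estimate with a large constant and an unweighted estimate with a very small one. The small constant comes from commuting left and right walks on a group, a device familiar from left-right Cayley complexes \cite{DELLM}. To reach arbitrary targets, we arrange the states in nested layers over a tower of finite groups.

Section \ref{sec2} formulates the problem and constructs the chain. Section \ref{sec3} states and proves the main results. Section \ref{sec4} gives three examples and corrects a constant in \cite{LL}. Section \ref{sec5} discusses what remains open.

\section{Optimal Ricci curvature problems for sparse MCMC methods}\label{sec2}
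We first recall the setting of \cite{LL} and add a constraint on the number of edges. We then define the weight matrix used in the main theorem.

\subsection{Reversible MCMC methods and weighted graphs}
Let $I=\{1,\dots,n\}$ with $n\ge2$. A \emph{target} is a probability vector $\pi$ on $I$ with positive entries.

\begin{definition}
A symmetric nonnegative matrix $\omega$ is \emph{admissible} for $\pi$ if $\sum_j\omega_{ij}=\pi_i$ for all $i$, and the graph with edge set
\begin{equation*}
E(\omega)=\big\{\{i,j\}\colon i\ne j,\ \omega_{ij}>0\big\}
\end{equation*}
is connected. We write $K_{ij}=\omega_{ij}/\pi_i$ and $Q=K-\Id$.
\end{definition}

These matrices $Q$ are exactly the irreducible $\pi$-reversible generators whose total jump rate from each state is at most one. If $p(t)$ is the law of the chain, its density $\rho=p/\pi$ solves $\dot\rho=Q\rho$.

\subsection{Lyapunov methods and Ricci curvature}
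For $0\le\alpha\le2$, define $\phi$ by $\phi''(x)=x^{\alpha-2}$ and $\phi(1)=\phi'(1)=0$. The $\alpha$-divergence is $\mathrm D_\alpha(p\|\pi)=\sum_i\pi_i\phi(\rho_i)$. Thus $\alpha=1$ gives the KL divergence and $\alpha=0$ the reverse KL divergence; these two labels are interchanged in \cite{LL}. Put $s=2-\alpha$ and
\begin{equation}\label{theta}
\theta(a,b)=\frac{a-b}{\phi'(a)-\phi'(b)}=\Big(\int_0^1(ra+(1-r)b)^{-s}\,dr\Big)^{-1}.
\end{equation}
This function is nondecreasing in each variable and homogeneous of degree $s$.

\begin{definition}[Ricci curvature]
For $\rho>0$ and $f,h\in\mathbb R^n$, let
\begin{align*}
\Gamma_1(f,h)&=\frac12\sum_{i,j}\omega_{ij}\,\theta\,(f_i-f_j)(h_i-h_j),\\
\Gamma_2(f,f)&=\frac14\sum_{i,j}\omega_{ij}\big[\partial_1\theta\,(Q\rho)_i+\partial_2\theta\,(Q\rho)_j\big](f_i-f_j)^2-\Gamma_1(f,Qf),
\end{align*}
where $\theta$ and its derivatives are evaluated at $(\rho_i,\rho_j)$. Let $\kappa_\alpha(\omega)$ be the infimum of $\Gamma_2(f,f)/\Gamma_1(f,f)$ over all $\rho>0$ and nonconstant $f$.
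\end{definition}

By homogeneity, $\rho$ need not be normalized. The form $\Gamma_2$ is the Hessian of $\mathrm D_\alpha$, written as in \cite[Proposition 4.1]{EM14}. Expanding it gives the coefficients $a_{ij}$ of \cite{LL}, with the sign of $\eta_{ij}$ used in the proofs there. Taking $\rho=1$ shows that the spectral gap of $Q$ is at least $\kappa_\alpha(\omega)$.

Along the flow, the first two derivatives of $\mathrm D_\alpha$ are $-\Gamma_1(f,f)$ and $2\Gamma_2(f,f)$, with $f=\phi'(\rho)$. Consequently \cite[Corollary 1]{LL}, if $\kappa=\kappa_\alpha(\omega)>0$, then
\begin{equation}\label{decay}
\mathrm D_\alpha(p(t)\|\pi)\le e^{-2\kappa t}\,\mathrm D_\alpha(p(0)\|\pi).
\end{equation}

\subsection{Optimal Ricci curvature problems with few edges}
\begin{definition}[Sparse optimal curvature problem]
For $d\ge1$, with suprema over admissible $\omega$, let
\begin{equation*}
\kappa^*_\alpha(\pi)=\sup_\omega\kappa_\alpha(\omega),\qquad
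\kappa^*_\alpha(\pi,d)=\sup_{|E(\omega)|\le dn}\kappa_\alpha(\omega),\qquad
\mathcal K_\alpha(d)=\inf_{n,\pi}\kappa_\alpha^*(\pi,d).
\end{equation*}
\end{definition}
The first quantity is the value of the global minimax problem in \cite[Section 2.3]{LL}.

\subsection{A sparse weight matrix}
Fix $1<\alpha<2$, so that $0<s<1$. Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant.

The group $\SL_3(\mathbb Z)$ is generated by a finite set $A$ of involutions. Indeed, let $D$ be diagonal with $D_{ii}=1$ and the other two diagonal entries $-1$. Then the elementary matrix $e_{ij}$ is the product of the involutions $e_{ij}D$ and $D$. We use the theorem of Kazhdan and Margulis, see \cite[Chapter 3]{Lub}: for a fixed finite symmetric generating set of $\SL_3(\mathbb Z)$, the lazy random walks on all its finite quotients have a uniform spectral gap.

Let $G_j=\SL_3(\mathbb Z/2^j\mathbb Z)$ and $b_j=1/|G_j|$, with $G_0$ trivial. These groups are quotients of $\SL_3(\mathbb Z)$, and $b_j/b_{j+1}\in\{168,256\}$. In $G=G_J$, a \emph{ball of level $j$} is a fibre of the reduction $G\to G_j$. Left and right multiplications permute the balls of each level. Since balls are nested, we can order $G$ and picture it as $[0,1]$, so that the balls of level $j$ are the intervals between consecutive multiples of $b_j$.

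For $m\ge1$ and $q>0$, equip
\begin{equation*}
\Omega=\{0,\dots,m\}\times G
\end{equation*}
with the probability measure $\nu(k,g)\propto q^k$. We call $\{k\}\times G$ the \emph{layer} $k$. Each state will be represented by a subset of $\Omega$.

\begin{lemma}\label{partition}
For every target $\pi$ there are $m\ge1$, levels $0=j_1<\dots<j_{m+1}=J$, a number $0<q\le\eta^{-7}$ with $q\ge16$ unless $m=1$, and a partition of $\Omega$ into cells $(C_i)_{i\in I}$, such that:
\begin{enumerate}
\item[(a)] each cell is an interval in one layer, and layer $0$ is a single cell;
\item[(b)] for $k\ge1$, each cell in layer $k$ is contained in a ball of level $j_k$ and is a union of balls of level $j_{k+1}$;
\item[(c)] $\nu(C_i)=(1+O(\eta))\pi_i$, with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the states so that $\pi_1\ge\dots\ge\pi_n$, and let $q_0=\eta^{-3}$. Take the largest $m\ge1$ with $\pi_1\sum_{k=0}^mq_0^k\le1$, or $m=1$ if there is none. Define $q>0$ by $\pi_1\sum_{k=0}^mq^k=1$. Then $q\ge q_0$ if $m\ge2$. Also
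\begin{equation*}
\sum_{k=0}^mq^k<\sum_{k=0}^{m+1}q_0^k\le\sum_{k=0}^m(2q_0^2)^k,
\end{equation*}
so $q\le2q_0^2\le\eta^{-7}$. Layer $k$ has mass $\mu_k=\pi_1q^k$.

Let $I_k$ consist of the states $i$ with
\begin{equation*}
\mu_0+\dots+\mu_{k-1}<\pi_1+\dots+\pi_i\le\mu_0+\dots+\mu_k.
\end{equation*}
Then $I_0=\{1\}$. If $m=1$, then $\pi(I_1)=\mu_1$. Otherwise $|\pi(I_k)-\mu_k|\le\pi_1\le\eta^3\mu_k$ for $k\ge1$. Put $r_i=\pi_i/\pi(I_k)$ for $i\in I_k$. For $1\le k\le m$, let $j_{k+1}$ be the least level with $b_{j_{k+1}}\le\eta\min_{I_k}r$. By minimality,
\begin{equation}\label{level}
b_{j_{k+1}}\ge\frac\eta{256}\min_{I_k}r .
\end{equation}
For $k\ge2$ we have $\pi(I_{k-1})\le2\eta^3\pi(I_k)$, and the ordering of the states gives
\begin{equation}\label{smallcell}
\max_{I_k}r\le2\eta^3\min_{I_{k-1}}r\le512\eta^2b_{j_k}\le\eta b_{j_k}.
\end{equation}
In particular, the levels increase.

For each $k\ge1$, cut $[0,1]$ into intervals of lengths $r_i$, $i\in I_k$. By \eqref{smallcell}, every multiple of $b_{j_k}$ in $(0,1)$ is within $\eta b_{j_k}$ of an endpoint; for $k=1$ there is no such multiple. Choose one such endpoint for each multiple. Apply the increasing piecewise linear map that fixes $0$ and $1$ and sends the chosen endpoints to the multiples. This multiplies lengths by $1+O(\eta)$ and puts each interval inside a ball of level $j_k$. Finally, round all endpoints to the nearest multiple of $b_{j_{k+1}}$. This fixes the multiples of $b_{j_k}$ and changes the $i$th length by at most $\eta r_i$. The resulting intervals are the cells of layer $k$.
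\end{proof}

Let $\Sigma$ be the list of maps $g\mapsto ag$ and $g\mapsto ga$, $a\in A$. For $\sigma\in\Sigma$, write $L_\sigma h(k,g)=h(k,\sigma g)$. We use three Markov kernels on $\Omega$.
\begin{itemize}
\item $P$ stays put with probability $\frac12$. Otherwise it multiplies $g$ on the left by a uniform element of $A$.
\item $R$ does the same on the right.
\item $B$ changes $k$ to $k+1$ with probability $\frac q{1+q}$ and to $k-1$ with probability $\frac1{1+q}$. It stays put if the move would leave $\Omega$.
\end{itemize}
These kernels commute and are self-adjoint on $L^2(\nu)$. Let $\Pi$ denote averaging over layers. The uniform spectral gap gives an absolute constant $\lambda\in[\frac12,1)$ with
\begin{equation}\label{gap}
\|P-\Pi\|\le\lambda,\qquad\|R-\Pi\|\le\lambda .
\end{equation}

Choose the parameters
\begin{equation}\label{param}
\zeta=s^2(1-s),\qquad\gamma=\eta^{10/(1-s)},\qquad\tau=\gamma^{1/(1-s)},\qquad\delta=(\gamma^2\tau)^{1/\zeta},
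\end{equation}
and let $\ell$ be the least integer with
\begin{equation}\label{ell}
\lambda^{2\ell(1-s)}\le\gamma\delta .
\end{equation}
Since $\gamma,\tau,\delta$ are powers of $\eta$, we have $1\le\ell\le C(\alpha)\log(1/\eta)$. Define
\begin{equation*}
S=BPR,\qquad W=S^\ell,\qquad U_r=\frac1{(r+1)^3}\sum_{0\le a,b,c\le r}B^aP^bR^c,\qquad U=U_{4\ell}.
\end{equation*}

\begin{definition}[Sparse weight matrix]\label{def:omega}
Let
\begin{equation*}
\widehat K=(1-\eta-\gamma)W+\eta S+\gamma U,\qquad\beta=\min_{i\in I}\frac{\pi_i}{\nu(C_i)}\le1 .
\end{equation*}
Set
\begin{equation*}
\omega_{ij}=\beta\sum_{z\in C_i,\ z'\in C_j}\nu(z)\widehat K(z,z')\quad(i\ne j),\qquad\omega_{ii}=\pi_i-\sum_{j\ne i}\omega_{ij}.
\end{equation*}
\end{definition}
This matrix is symmetric, and $\omega_{ii}\ge\pi_i-\beta\nu(C_i)\ge0$. Its graph is connected because $U$ is irreducible. Hence it is admissible for the exact target $\pi$.

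\section{Main results}\label{sec3}
The first result describes the chain just constructed.

\begin{theorem}\label{thm:main}
Let $1<\alpha<2$. There is $C=C(\alpha)$ such that, for every $0<\eps\le\frac12$ and every target $\pi$ on $n\ge2$ states, some admissible $\omega$ satisfies
\begin{equation*}
|E(\omega)|\le\eps^{-C}n,\qquad\kappa_\alpha(\omega)\ge\frac\alpha2-\eps .
\end{equation*}
If $\pi$ is uniform, then in addition $K_{ij}\ge c(\alpha,\eps)>0$ on every edge. In particular, the degrees are then bounded independently of $n$.
\end{theorem}

The second result shows that the constant $\alpha/2$, the polynomial dependence on $1/\eps$, and the condition $\alpha>1$ are all necessary.

\begin{theorem}\label{thm:upper}
The following bounds hold for admissible weight matrices.
\begin{enumerate}
\item[(i)] If $1<\alpha\le2$, then for every target,
\begin{equation*}
\kappa_\alpha(\omega)\le\frac\alpha2\cdot\frac1{1-n^{1-\alpha}}.
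\end{equation*}
\item[(ii)] If $1<\alpha\le2$, $\pi$ is uniform, $d\ge1$, $|E(\omega)|\le dn$ and $n>2d+1$, then
\begin{equation*}
\kappa_\alpha(\omega)\le\frac\alpha2\cdot\frac{1-\frac12(2d)^{-(\alpha-1)/\alpha}}{1-\big(\frac{2d+1}n\big)^{\alpha-1}}.
\end{equation*}
\item[(iii)] If $0\le\alpha\le1$, and $\omega_n$ is admissible for the uniform target on $n$ states with $|E(\omega_n)|\le n^{1+o(1)}$, then $\limsup_{n\to\infty}\kappa_\alpha(\omega_n)\le0$.
\end{enumerate}
\end{theorem}

Together they give the statement in the introduction.

\begin{corollary}\label{cor}
Let $1<\alpha<2$. There are $c,d_0>0$, depending only on $\alpha$, such that for all $d\ge d_0$,
\begin{equation*}
\frac\alpha2-d^{-c}\le\mathcal K_\alpha(d)\le\frac\alpha2-\frac\alpha4(2d)^{-\frac{\alpha-1}\alpha},
\end{equation*}
and $\kappa^*_\alpha(\pi,d)\ge\kappa^*_\alpha(\pi)-d^{-c}$ for every target $\pi$. For $0\le\alpha\le1$ and $d\ge1$, we have $\mathcal K_\alpha(d)\le0$.
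\end{corollary}

\subsection{Proof}
Until the end of the proof of Theorem \ref{thm:main}, we assume $1<\alpha<2$. The symbol $\lesssim$ hides a factor depending only on $\alpha$. For a Markov kernel $T$, define the local energy
\begin{equation*}
\cE_Th(z)=\sum_{z'}T(z,z')\big(h(z')-h(z)\big)^2 .
\end{equation*}
Note that $(Th-h)^2\le\cE_Th$.

We begin by reducing the curvature bound to a gradient estimate for one step of the chain. Given an admissible $\omega$, $\rho>0$ and $f$, put
\begin{equation*}
X=\frac12\sum_{i,j}\omega_{ij}\big[\partial_1\theta\,(K\rho)_i+\partial_2\theta\,(K\rho)_j\big](f_i-f_j)^2\ge0,\qquad\cR=\Gamma_1(f,f)+X .
\end{equation*}

\begin{lemma}\label{criterion}
We have
\begin{equation}\label{identity}
\Gamma_2(f,f)=\frac\alpha2\Gamma_1(f,f)+\frac12X-\Gamma_1(f,Kf).
\end{equation}
If $0\le\eps\le\frac12$ and $\Gamma_1(Kf,Kf)\le\eps^2\cR$, then $\Gamma_2(f,f)\ge(\frac\alpha2-\eps)\Gamma_1(f,f)$. Moreover,
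\begin{gather}
\Gamma_1(h,h)\le\sum_i\pi_i\rho_i^s\,\cE_Kh(i)\quad\text{for every }h,\label{G1}\\
\sum_i\pi_i\Big[\rho_i^s+(K\rho)_i^s\Big(\frac{(K\rho)_i}{\rho_i}\Big)^\zeta\Big]\cE_Kf(i)\lesssim\cR.\label{budget}
\end{gather}
\end{lemma}

\begin{proof}
Substitute $Q=K-\Id$ in $\Gamma_2$ and use Euler's identity $a\partial_1\theta+b\partial_2\theta=s\theta$. This gives \eqref{identity}, since $1-s/2=\alpha/2$. Under the stated assumption, the Cauchy--Schwarz inequality gives $|\Gamma_1(f,Kf)|\le\eps\cR$, and the curvature bound follows.

Let $M=\max(a,b)$. By \eqref{theta},
\begin{equation*}
(1-s)M^s\le\theta(a,b)\le M^s\le a^s+b^s,
\end{equation*}
which proves \eqref{G1}. Differentiating \eqref{theta} gives
\begin{equation*}
\partial_1\theta(a,b)=s\theta^2\int_0^1r\,(ra+(1-r)b)^{-s-1}\,dr\gtrsim M^{2s-1}a^{-s}.
\end{equation*}
Here we kept only the range $1-\frac a{2M}\le r\le1$, on which $r\ge\frac12$ and $ra+(1-r)b\le\frac32a$. Put $\xi=s+\zeta$, so that $\xi\le1$ and $s-\xi(1-s)\ge0$. For $v>0$, the inequality $x+y\ge x^{1-\xi}y^\xi$ gives
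\begin{equation*}
\theta+v\,\partial_1\theta\gtrsim M^s+vM^{2s-1}a^{-s}\ge M^{s-\xi(1-s)}v^\xi a^{-s\xi}\ge v^s(v/a)^\zeta .
\end{equation*}
Also $\theta\gtrsim a^s$. Take $(a,b,v)=(\rho_i,\rho_j,(K\rho)_i)$, multiply by $\omega_{ij}(f_i-f_j)^2$, and sum to obtain \eqref{budget}.
\end{proof}

The next lemma turns a small operator norm into a weighted estimate. The gain requires $s<1$.

\begin{lemma}\label{interp}
Let $T,M$ be matrices acting on $L^2$ of a finite probability space. Suppose that $|T|\le M$ entrywise and that the row sums of $M$ are at most $2$. Then, for $u>0$ and every $F$,
\begin{equation*}
\int u^s(TF)^2\le2\,\|T\|^{2(1-s)}\int(M^*u)^sF^2 .
\end{equation*}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $(TF)^2\le2M(F^2)$. Hence $T$ has norm at most $\sqrt2$ from $L^2(v)$ to $L^2(u)$ for every positive weight $v\ge M^*u$. The Stein--Weiss theorem \cite{SW} states that an operator with norm $N_0$ on unweighted $L^2$, and norm $N_1$ from $L^2(v)$ to $L^2(u)$, has norm at most $N_0^{1-s}N_1^s$ from $L^2(v^s)$ to $L^2(u^s)$. Apply it and let $v$ decrease to $M^*u$.
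\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega$ be given by Definition \ref{def:omega}. We shall prove that, for all $\rho>0$ and $f$,
\begin{equation}\label{goal}
\Gamma_1(Kf,Kf)\lesssim\eta\,\cR .
\end{equation}
By Lemma \ref{criterion}, the choice $\eta=c(\alpha)\eps^2$ then gives the curvature bound. Edges are counted in the last step.

\medskip\noindent\textbf{Step 1: Lifting to $\Omega$.}
We regard functions on $I$ as functions on $\Omega$ that are constant on cells. Integrals are taken with respect to $\nu$, and $\Av$ denotes averaging over cells. For $u,w\ge0$, Jensen's inequality gives
\begin{equation}\label{jensen}
\int u^s\,Tw\le\int(Tu)^sw
\end{equation}
for every self-adjoint Markov kernel $T$. In particular, $\int u^sw\le\int(\Av u)^sw$ if $w$ is constant on cells.

On functions constant on cells, $K=\chi\Av\widehat K+(1-\chi)\Id$, where $\chi=\beta\nu(C_i)/\pi_i$ on $C_i$. Lemma \ref{partition}(c) gives $1-O(\eta)\le\chi\le1$. Writing $e=\cE_Kf=\chi\Av\cE_{\widehat K}f$, we get
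\begin{equation}\label{dom}
\Av(W\rho+\eta S\rho+\gamma U\rho)\lesssim K\rho,\qquad
\Av(\cE_Wf+\eta\cE_Sf+\gamma\cE_Uf)\lesssim e .
\end{equation}
Let $Z=\{\rho<\delta K\rho\}$, which is a union of cells. The bracket in \eqref{budget} is at least $\max(\rho,K\rho)^s$ everywhere, and at least $\delta^{-\zeta}(K\rho)^s$ on $Z$. Thus
\begin{equation}\label{R}
\int(\rho+K\rho)^se\lesssim\cR,\qquad\int_Z(K\rho)^se\lesssim\delta^\zeta\cR .
\end{equation}

For a self-adjoint Markov kernel $T$, let $\cN_T(w)=\int\rho^s\cE_Tw$. This is the square of a seminorm, and \eqref{jensen} gives
\begin{equation}\label{trivial}
\cN_T(w)\le4\int(\rho+T\rho)^sw^2 .
\end{equation}
By \eqref{G1} and $\beta\le1$, we have $\Gamma_1(Kf,Kf)\le\cN_{\widehat K}(Kf)$.

Put $h=Wf$. Then
\begin{equation*}
Kf-\Av h=\big(\chi(1-\eta-\gamma)-1\big)(\Av Wf-f)+\chi\eta(\Av Sf-f)+\chi\gamma(\Av Uf-f).
\end{equation*}
Since $(\Av Tf-f)^2\le\Av\cE_Tf$ and $\gamma\le\eta$, \eqref{dom} gives $(Kf-\Av h)^2\lesssim\eta e$. By \eqref{jensen}--\eqref{trivial}, it follows that $\cN_{\widehat K}(Kf-\Av h)\lesssim\eta\cR$. Next, split $\cN_{\widehat K}(\Av h)$ according to the three parts of $\widehat K$. In the parts $W$ and $S$, write $\Av h=h-(h-\Av h)$ and apply \eqref{trivial} to $h-\Av h$. With $u=\rho+W\rho+\eta S\rho$, we obtain
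\begin{equation}\label{split}
\Gamma_1(Kf,Kf)\lesssim\eta\cR+\gamma\cN_U(\Av h)+\big[\cN_W(h)+\cN_S(h)\big]+\int u^s(h-\Av h)^2 .
\end{equation}

From now on, $\preceq$ hides a factor $C\ell^C$ with $C=C(\alpha)$; for matrices it is meant entrywise. We show that each of the last three terms in \eqref{split} is $\preceq\eta^2\cR$. Since $\ell\lesssim\log(1/\eta)$, this proves \eqref{goal}. We freely use
\begin{equation*}
B^aP^bR^c\preceq U_r\quad(a,b,c\le r\le4\ell),\qquad U_rU_{r'}\preceq U_{r+r'}\quad(r+r'\le4\ell).
\end{equation*}

\medskip\noindent\textbf{Step 2: An upper gradient that is constant on cells.}
Call $H\ge0$ an \emph{upper gradient} of $w$ if $|w(z)-w(z')|\le H(z)+H(z')$ whenever $B$, $P$ or $R$ can move $z$ to $z'$. In this case,
\begin{equation}\label{path}
\cE_{B^aP^bR^c}\,w\preceq U_r(H^2)\qquad(a,b,c\le r\le4\ell).
\end{equation}
Indeed, realize the kernel by a random path $z_0,\dots,z_N$ with $N=a+b+c$. Then $(w(z_N)-w(z_0))^2\le4(N+1)\sum_tH(z_t)^2$, and the law of each $z_t$ is $\preceq U_r(z_0,\cdot)$.

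Now set $H(0,g)=0$ and
\begin{equation*}
H(k,g)=\max_{\sigma\in\Sigma\cup\{\mathrm{id}\}}|f(k,g)-f(k-1,\sigma g)|\qquad(k\ge1).
\end{equation*}
This is an upper gradient of $f$. For moves of $B$ this is immediate. For $k\ge1$, compare both $f(k,g)$ and $f(k,\sigma g)$ with $f(k-1,\sigma g)$. On layer $0$, the function $f$ is constant.

The function $H$ is constant on cells. Indeed, if $(k,g)$ and $(k,g')$ share a cell, then $g$ and $g'$ share a ball of level $j_k$. So do $\sigma g$ and $\sigma g'$. By Lemma \ref{partition}, the points $(k-1,\sigma g)$ and $(k-1,\sigma g')$ then share a cell.

The kernel $S$ moves $(k,g)$ to each $(k-1,\sigma g)$ with probability at least $\frac1{4|A|(1+q)}$. Hence $H^2\lesssim\eta^{-7}\cE_Sf$. Averaging over cells and using \eqref{dom} gives $H^2\lesssim\eta^{-8}e$. Define
\begin{equation*}
\cD=\int(U\rho)^sH^2 .
\end{equation*}
By \eqref{jensen}, \eqref{dom}, \eqref{R} and \eqref{param},
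\begin{equation}\label{D}
\gamma\cD\le\gamma\int(\Av U\rho)^sH^2\lesssim\gamma^{1-s}\eta^{-8}\cR=\eta^2\cR .
\end{equation}
We also record a consequence of \eqref{jensen}:
\begin{equation}\label{reach}
\text{if }0\le v\preceq U_{2\ell}\rho\text{ and }F^2\preceq U_{2\ell}(H^2),\text{ then }\int v^sF^2\preceq\cD .
\end{equation}

By \eqref{path} and \eqref{jensen}, $\cN_U(f)\preceq\int\rho^sU(H^2)\le\cD$. Since $(\Av h-f)^2\lesssim e$, inequalities \eqref{jensen}--\eqref{trivial} give $\cN_U(\Av h-f)\lesssim\gamma^{-s}\cR$. Therefore
\begin{equation*}
\gamma\cN_U(\Av h)\preceq\gamma\cD+\gamma^{1-s}\cR\lesssim\eta^2\cR .
\end{equation*}

\medskip\noindent\textbf{Step 3: The kernel $W$ contracts gradients.}
For $\sigma\in\Sigma$, let $\nabla_\sigma=L_\sigma-\Id$. Let $\nabla_0w(k,g)=w(k,g)-w(k-1,g)$ for $k\ge1$, and $\nabla_0w(0,g)=0$. The square root of $\sum_{\sigma\in\Sigma\cup\{0\}}(\nabla_\sigma h)^2$ is an upper gradient of $h$. So \eqref{path} and \eqref{jensen} give
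\begin{equation}\label{dirs}
\cN_W(h)+\cN_S(h)\preceq\sum_{\sigma\in\Sigma\cup\{0\}}\int(U_\ell\rho)^s(\nabla_\sigma h)^2 .
\end{equation}
For each $\sigma$ we shall write $\nabla_\sigma h=TF$, where
\begin{equation}\label{TF}
\|T\|\le\lambda^\ell,\qquad|T|\le M\preceq U_\ell,\qquad F^2\preceq U_{2\ell}(H^2),
\end{equation}
and $M$ is a self-adjoint Markov kernel. By Lemma \ref{interp}, \eqref{reach} and \eqref{ell}, each term in \eqref{dirs} is then $\preceq\lambda^{2\ell(1-s)}\cD\le\gamma\cD\lesssim\eta^2\cR$.

First let $\sigma$ be a left multiplication, and put $F=\nabla_\sigma B^\ell P^\ell f$. Since $L_\sigma$ commutes with $R$, we have $\nabla_\sigma h=R^\ell F$. Since $\sigma^2=\mathrm{id}$, we have $L_\sigma F=-F$. We may therefore take
\begin{equation*}
T=\tfrac12R^\ell(\Id-L_\sigma),\qquad M=\tfrac12R^\ell(\Id+L_\sigma)\le|A|\,R^\ell P .
\end{equation*}
The range of the orthogonal projection $\frac12(\Id-L_\sigma)$ lies in the kernel of $\Pi$, so $\|T\|\le\lambda^\ell$ by \eqref{gap}. Moreover, $F=\nabla_\sigma f+(L_\sigma-\Id)(B^\ell P^\ell f-f)$. Hence \eqref{path} gives $F^2\preceq(\Id+L_\sigma)U_\ell(H^2)\preceq U_{2\ell}(H^2)$. This proves \eqref{TF}. For right multiplications, exchange $P$ and $R$.

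For $\sigma=0$, direct subtraction gives $\nabla_0B=\widetilde B\nabla_0$, where $\widetilde Bw(0,g)=0$ and
\begin{equation*}
\widetilde Bw(k,g)=\frac q{1+q}\,w(k+1,g)\,1_{\{k<m\}}+\frac1{1+q}\,w(k-1,g)\,1_{\{k>1\}}\qquad(k\ge1).
\end{equation*}
Thus $0\le\widetilde B\le B$. If $m=1$, then $\widetilde B=0$. Otherwise $q\ge16$, and conjugation by $\nu^{1/2}$ turns $\widetilde B$ into $\frac{\sqrt q}{1+q}$ times the adjacency matrix of a disjoint union of paths. Hence $\|\widetilde B\|\le\frac{2\sqrt q}{1+q}\le\frac12\le\lambda$. In both cases \eqref{TF} holds with $T=(PR\widetilde B)^\ell$, $M=W$ and $F=\nabla_0f$, because $|F|\le H$.

\medskip\noindent\textbf{Step 4: The error from averaging over cells.}
It remains to bound the last term of \eqref{split}. Put
\begin{equation*}
V=(PR)^\ell,\qquad f^-(k,g)=f(\max(k-1,0),g),\qquad F=B^\ell f-f^- .
\end{equation*}
On layer $k\ge1$, the function $f^-$ is constant on balls of level $j_k$, and $V$ preserves this property. On layer $0$ it is constant. So $Vf^-$ is constant on cells. Since $h=VF+Vf^-$, we get
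\begin{equation*}
h-\Av h=(\Id-\Av)VF .
\end{equation*}

We need two bounds on $F$. First, $|F|\le|B^\ell f-f|+H$, so $F^2\preceq U_{2\ell}(H^2)$ by \eqref{path}. Second, $VF=(Wf-f)-(Vf^--f)$. The Markov kernel $f\mapsto Vf^-$ is at most $(1+q)VB\preceq\eta^{-7}U$. So \eqref{dom} gives
\begin{equation}\label{VF}
\Av\big[(VF)^2\big]\preceq\eta^{-7}\gamma^{-1}e .
\end{equation}
The weight $u$ satisfies $u\preceq U_\ell\rho$ and $\Av u\lesssim\rho+K\rho$. Let $Y=\{u>\tau^{-1}\Av u\}$. Then
\begin{equation*}
\int u^s(h-\Av h)^2\le\mathcal J_1+2\mathcal J_2+2\mathcal J_3,
\end{equation*}
where
\begin{gather*}
\mathcal J_1=\int_{Z^c}u^s\big((\Id-\Av)VF\big)^2,\qquad\mathcal J_2=\int_Yu^s(VF)^2,\\
\mathcal J_3=\int_{Z\setminus Y}u^s(VF)^2+\int_Zu^s(\Av VF)^2 .
\end{gather*}

For $\mathcal J_1$, apply Lemma \ref{interp} with $T=1_{Z^c}(\Id-\Av)V$ and $M=1_{Z^c}(\Id+\Av)V$. Since $(\Id-\Av)\Pi=0$, we have $\|T\|\le\|V-\Pi\|\le\lambda^\ell$. On $Z^c$ we have $\Av u\lesssim\delta^{-1}\rho$. As $Z^c$ is a union of cells,
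\begin{equation*}
M^*u=V\big(1_{Z^c}(u+\Av u)\big)\preceq\delta^{-1}U_{2\ell}\rho .
\end{equation*}
By \eqref{reach} and \eqref{ell}, $\mathcal J_1\preceq\lambda^{2\ell(1-s)}\delta^{-s}\cD\le\gamma\cD$.

For $\mathcal J_2$, apply Lemma \ref{interp} with $T=1_YV$ and $M=V$. By Markov's inequality, $Y$ occupies at most a fraction $\tau$ of each cell, and hence of each layer. Therefore
\begin{equation*}
\|T\|\le\|1_Y\Pi\|+\|V-\Pi\|\le\sqrt\tau+\lambda^\ell .
\end{equation*}
Since $Vu\preceq U_{2\ell}\rho$, \eqref{reach} gives $\mathcal J_2\preceq(\tau^{1-s}+\lambda^{2\ell(1-s)})\cD\le2\gamma\cD$.

For $\mathcal J_3$, use $u\le\tau^{-1}\Av u$ in the first integral and Jensen's inequality in the second. On $Z$ we have $\Av u\lesssim K\rho$. By \eqref{VF}, \eqref{R} and \eqref{param},
\begin{equation*}
\mathcal J_3\le2\tau^{-s}\int_Z(\Av u)^s\,\Av\big[(VF)^2\big]\preceq\tau^{-s}\eta^{-7}\gamma^{-1}\delta^\zeta\cR\le\gamma\eta^{-7}\cR\le\eta^2\cR .
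\end{equation*}
In view of \eqref{D}, the last term of \eqref{split} is $\preceq\eta^2\cR$. This proves \eqref{goal}.

\medskip\noindent\textbf{Step 5: Counting edges.}
Every transition of $\widehat K$ has the form $(k,g)\mapsto(k',xgy)$, where $|k-k'|\le4\ell$ and $x,y$ are products of at most $4\ell$ elements of $A$. Charge each edge to the endpoint whose interval in $G$ is shorter, breaking ties arbitrarily. By reversibility, the edge is realized by a transition out of that cell.

An interval of length $L$ is covered by at most two balls of length at most $256L$: take the largest level $j\le J$ with $b_j\ge L$. Its image under $g\mapsto xgy$ is covered by two balls of the same level. Each of these meets at most $258$ disjoint intervals of length at least $L$. Hence
\begin{equation*}
|E(\omega)|\le516\,(8\ell+1)(|A|+1)^{8\ell}\,n\le\eps^{-C(\alpha)}n .
\end{equation*}

Finally, let $\pi$ be uniform. Then $q\ge1$, so every positive entry of $\widehat K$ is at least
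\begin{equation*}
\gamma(4\ell+1)^{-3}\big(4|A|^2(1+\eta^{-7})\big)^{-4\ell}.
\end{equation*}
By \eqref{level}, a ball of level $j_{k+1}$ in layer $k\ge1$ has $\nu$-measure $\gtrsim\eta/n$. Consider an edge $\{i,i'\}$, with $C_i$ in layer $k$ and $C_{i'}$ in layer $k'\le k$. Both cells are unions of balls of level $j_{k+1}$. The points of $C_i$ from which $\widehat K$ can enter $C_{i'}$ therefore include a whole ball of this level. It follows that $\omega_{ii'}\ge c(\alpha,\eps)/n$, as claimed.
\end{proof}

The test function in the next proof is of Alon--Boppana type; compare \cite[Proposition 4.2]{BSS}. Part (iii) uses the standard bound on the entropy growth of a sparse chain.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $\kappa=\kappa_\alpha(\omega)>0$. Let $\alpha>1$. Differentiating \eqref{decay} at $t=0$ gives
\begin{equation*}
2\kappa\big(\|\rho\|_\alpha^\alpha-\|\rho\|_1^\alpha\big)\le\alpha\big(\|\rho\|_\alpha^\alpha-\langle\rho,K\rho^{\alpha-1}\rangle\big),
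\end{equation*}
where norms and inner products refer to $\pi$. By homogeneity and continuity, this holds for all $\rho\ge0$. H\"older's inequality gives $\|\rho\|_1^\alpha\le\pi(\operatorname{supp}\rho)^{\alpha-1}\|\rho\|_\alpha^\alpha$. Thus, if the support of $\rho$ is a nonempty proper subset of $I$,
\begin{equation*}
\kappa\le\frac\alpha2\cdot\frac{1-\langle\rho,K\rho^{\alpha-1}\rangle/\|\rho\|_\alpha^\alpha}{1-\pi(\operatorname{supp}\rho)^{\alpha-1}}.
\end{equation*}

For (i), let $\rho$ be the indicator of a state of least probability.

For (ii), choose a state $i$ with at most $2d$ neighbors. Let $\rho$ equal $1$ at $i$, equal $(2d)^{-1/\alpha}$ at its neighbors, and vanish elsewhere. The support has at most $2d+1$ points, and $\|\rho\|_\alpha^\alpha\le2/n$. The term at $i$ alone gives $\langle\rho,K\rho^{\alpha-1}\rangle\ge(2d)^{-(\alpha-1)/\alpha}/n$. This proves (ii).

For (iii), let $d=|E(\omega_n)|/n$. By concavity of the logarithm, the average Shannon entropy of the rows of $K$ is at most $\log(2d+1)$. Up to time $1$, the chain makes a Poisson number of $K$-steps, with mean one and entropy less than $2$. Apply the chain rule for entropy to the stationary chain, conditionally on its initial state. It shows that the average entropy of the rows of $e^Q$ is at most $2+\log(2d+1)$. So some row $\mu=e^Q(i,\cdot)$ has entropy $o(\log n)$. Let $\delta_i$ be the point mass at $i$.

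If $\alpha=1$, then \eqref{decay} extends by continuity to $p(0)=\delta_i$. It reads $\log n-o(\log n)\le e^{-2\kappa}\log n$, so $\kappa\le o(1)$.

Now let $\alpha<1$. We can write $\mathrm D_\alpha(p\|\pi)=\sum_j\pi_j\psi(\rho_j)$, where $\psi(x)=\frac{1-x^\alpha}{\alpha(1-\alpha)}$ for $\alpha>0$ and $\psi(x)=-\log x$ for $\alpha=0$. This function is convex, and $\psi(x)=o(x)$ at infinity. Take $p(0)=\frac12(\delta_i+\pi)$, so that $p(1)=\frac12(\mu+\pi)$. Then $\mathrm D_\alpha(p(0)\|\pi)\to\psi(\frac12)>0$. The set $\Lambda=\{j\colon\mu_j\ge n^{-1/2}\}$ has $\pi(\Lambda)\le n^{-1/2}$, and the entropy bound gives $\mu(\Lambda)\to1$. Jensen's inequality on $\Lambda$ and on its complement yields $\mathrm D_\alpha(p(1)\|\pi)\ge\psi(\frac12)-o(1)$. Again \eqref{decay} gives $\kappa\le o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bounds follow from Theorem \ref{thm:upper}(ii) and (iii) by letting $n\to\infty$. For the rest, increase the constant $C$ of Theorem \ref{thm:main} so that $C\ge1/(\alpha-1)$. Put $\eps=d^{-1/C}$, which is at most $\frac12$ for large $d$. Then $\kappa_\alpha^*(\pi,d)\ge\frac\alpha2-\eps$ for every target.

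If $n\le d$, the edge constraint is void and $\kappa_\alpha^*(\pi,d)=\kappa_\alpha^*(\pi)$. If $n>d$, then $n^{1-\alpha}\le\eps$, and Theorem \ref{thm:upper}(i) gives $\kappa_\alpha^*(\pi)\le\frac\alpha2+2\eps$. In both cases the loss is at most $3\eps$. Take $c=1/(2C)$ and $d_0$ large.
\end{proof}

\section{Examples}\label{sec4}
We compare Theorem \ref{thm:main} with three simpler designs. Throughout, $1<\alpha<2$.

\begin{example}[The complete graph]\label{ex:complete}
For $\omega_{ij}=\pi_i\pi_j$, the function $Kf$ is constant. So \eqref{identity} gives $\kappa_\alpha(\omega)\ge\alpha/2$. The generator of Li and Lu is this generator divided by $1-\min_i\pi_i$, and curvature scales linearly with the generator. By Theorem \ref{thm:upper}(i), their chain has curvature $\alpha/2+O(n^{1-\alpha})$ and is asymptotically optimal. It has $\binom n2$ edges.
\end{example}

\begin{remark}
Example \ref{ex:complete} confirms the lower bound $\frac12$ of \cite{LL} for these divergences. The refined rates in \cite[Theorem 2 and Proposition 1]{LL} need correction. For the uniform target they give $\kappa\ge n/(n-1)$, which contradicts Theorem \ref{thm:upper}(i) for large $n$. The computation of $a_{ij}$ there omits the terms with $k\ne i,j$ that contain derivatives of $\theta_{ij}$. We have not used those rates.
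\end{remark}

\begin{example}[Graphs of large girth]\label{ex:girth}
Consider the simple random walk on a connected $\Delta$-regular graph of girth at least six, and fix an edge $\{x,y\}$. Let $\rho=1$ on $\{x,y\}$ and $\rho=t$ elsewhere. Let $f$ be the indicator of the vertices within distance two of $y$ after this edge is deleted.

On every other edge where $f$ changes, both endpoints have distance at least two from $\{x,y\}$. These edges contribute $O(t^s)$ to $\Gamma_1$ and $\Gamma_2$. On $\{x,y\}$ we have $\theta=1$ and $\partial_1\theta=\partial_2\theta=s/2$. Also $(Q\rho)_x=(Q\rho)_y=-(1-t)(1-1/\Delta)$ and $(Qf)_y-(Qf)_x=-2/\Delta$. Letting $t\to0$ gives
\begin{equation*}
\kappa_\alpha(\omega)\le\frac2\Delta-\frac{2-\alpha}2\Big(1-\frac1\Delta\Big).
\end{equation*}
This is negative when $\Delta>1+4/(2-\alpha)$. It applies to the Ramanujan graphs of large girth in \cite{LPS}, although their spectral gaps tend to one as $\Delta\to\infty$.
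\end{example}

\begin{example}[Cayley graphs of $\mathbb F_2^k$]
Let $K$ be the random walk on $\mathbb F_2^k$ given by a list of translations $\sigma$. Suppose that its nontrivial eigenvalues lie in $[-\lambda_0,\lambda_0]$, with $\lambda_0<1$. Translations commute and are involutions, so
\begin{equation*}
\nabla_\sigma Kf=\tfrac12K(\Id-L_\sigma)\nabla_\sigma f .
\end{equation*}
Since $(\nabla_\sigma f)^2$ is invariant under $\sigma$, Lemma \ref{interp} gives
\begin{equation*}
\int\rho^s(\nabla_\sigma Kf)^2\,d\pi\lesssim\lambda_0^{2(\alpha-1)}\int(K\rho)^s(\nabla_\sigma f)^2\,d\pi .
\end{equation*}
Average over $\sigma$ and apply Lemma \ref{criterion}. For small $\lambda_0$, this yields
\begin{equation*}
\kappa_\alpha(\omega)\ge\frac\alpha2-C(\alpha)\lambda_0^{\alpha-1}.
\end{equation*}
A random list of $O(k/\lambda_0^2)$ translations has the required spectrum with positive probability, by Hoeffding's inequality and a union bound over characters. This is Step 3 in its simplest form. It covers only uniform targets on $2^k$ states, and the degree is at least $k=\log_2n$.
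\end{example}

\section{Discussions}\label{sec5}
The threshold at $\alpha=1$ comes from the homogeneity of $\theta$. By \eqref{budget}, transitions of probability $\gamma$ give access to the energy at their endpoints with weight $\gamma^{2-\alpha}$. For $\alpha>1$ this is much larger than $\gamma$, so a few long jumps gain more than they cost. For the KL divergence the two weights agree, and the gain in Lemma \ref{interp} also vanishes.

The best power of $1/\eps$ remains open. Theorem \ref{thm:upper}(ii) shows that the exponent is at least $\alpha/(\alpha-1)$. As $\eps\to0$, the choices \eqref{param} and \eqref{ell} give an exponent $O((\alpha-1)^{-4}(2-\alpha)^{-2})$. We do not know whether the optimal exponent stays bounded as $\alpha\to2$.

Our construction uses the whole vector $\pi$, and its constants are large. It determines how sparse a nearly optimal chain can be, but it is not a practical sampler for a target that is only accessible locally. Finding such a sampler for structured targets is a natural next problem.

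\end{document}
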